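\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\park{\textsc{Park}\xspace}
\def\route{\textsc{BatchRoute}\xspace}
\def\paf{\textsc{PaF}\xspace}
\def\W{\mathcal W}
\def\Cf{\mathcal C_f}

\title{A Short Proof of Constant-Factor Time-Optimal Routing\\
for $\frac{8}{3}$-Separated Labeled Discs in Lattice-Aligned Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chinta, Han, and Yu showed that labeled unit discs can be routed with
constant-factor optimal makespan when the starts, and likewise the goals, are
more than $\frac{8}{3}$ apart. Their workspace is a $w \times h$ rectangle with
$w = 4n_1 + 2$ and $h = \frac{4}{\sqrt{3}}n_2 + 2$ for integers $n_1 \ge 2$,
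$n_2 \ge 3$, and their algorithm takes $O(w^2h^2)$ time. We give a short,
self-contained proof under the same assumptions. First, one quadratic
inequality replaces the computer-assisted collision analysis. Second, we move
the discs to a square grid that has vacancies everywhere, on which a bipartite
edge coloring and a greedy choice of departure times replace the
partition-and-flow machinery.
\end{abstract}

\section{Introduction}
Many robots that share a small workspace obstruct one another, and planning
their motion is hard in general. Deciding feasibility is PSPACE-hard for
translating rectangles \cite{HopSchSha84} and strongly NP-hard for discs of
different sizes \cite{SpiYak84}. Efficient algorithms therefore assume some
separation among the starts and among the goals; see \cite{FarFilGol26} for
recent trade-offs when the objective is total distance. For the objective of
completion time, Chinta, Han, and Yu \cite{ChiHanYu18} proved that a separation
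above $\frac{8}{3}$ allows a constant-factor approximation for labeled unit
discs in a rectangle whose sides fit a certain triangular lattice. Discs with
this separation may cover more than half of the workspace.

Their proof has two parts. The discs first move to nearby lattice points, and a
computer enumeration certifies that they do not collide on the way. The lattice
is then treated as fully occupied, and Yu's partition-and-flow algorithm \paf
\cite{Yu18} is simulated on interleaved hexagonal subgrids. \paf is itself
substantial. It combines a recursive rearrangement routine, the removal of
diagonal and opposing flows between tiles, a decomposition of the remaining
circulation, and a realization of the pieces by disjoint cycles. The
independent algorithm of Demaine et al.\ \cite{DemFekKelMeiSch18} for full
square grids similarly relies on mesh sorting and a decomposition of planar
flows. The later method of Guo and Yu \cite{GuoYu22} bounds the makespan in
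terms of the side lengths of the grid, which does not give a constant factor
when all robots start near their goals. We are not aware of another proof of
the theorem of \cite{ChiHanYu18}.

In this work, we prove that theorem without computer assistance, sorting
routines, or circulations. The main observation is that the fully occupied case
can be avoided. Along a lattice column the points are
$\frac{4}{\sqrt{3}} > 2$ apart, so rounding their heights down to even integers
opens a vacancy among every eight consecutive positions. The proof then has
three steps. {\em (i)} One inequality shows that the move to the lattice is
collision-free. It also settles instances whose optimum is too small to absorb
the cost of discretization. {\em (ii)} The vacancies let constant-size cells of
the grid act as network nodes with a few spare buffers. {\em (iii)} The discs
cross this network in a constant number of batches. Each disc waits for a
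greedily chosen delay and then travels to its goal cell without stopping.

Several ingredients are borrowed. The triangular lattice, the assignment of
discs to nearby lattice points, and the injectivity of this assignment come
from \cite{ChiHanYu18}. Synchronized straight-line motions were analyzed through
their quadratic distance functions in \cite{TurMicKum14}. Our local
rearrangement lemma is an easy case of the theory of pebble motion
\cite{Wil74,KorMilSpi84}, and processing adjacent tiles in four matchings is a
standard device, used for example in \cite{FekEtAl24}. For packets on a mesh
with constant-size buffers, routing in time proportional to the largest
distance is classical \cite{RajTsa92,CheLau92}, and routing several packets per
node with constant extra storage is studied in \cite{SibKau94}. Our batches come
from K\H{o}nig's edge-coloring theorem, a tool also used in
\cite{Yu18,GuoYu22}, which we apply through Gabow's Euler splitting
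\cite{Gab76}. The greedy delays are the direct routing method of Busch et al.\
\cite{BusMagMavSpi04}. Our contribution is the reduction that makes these
elementary tools sufficient. We include proofs of all of them in the form
needed.

\textbf{Organization}. Section~\ref{section:problem} defines the problem and
the grid. Section~\ref{section:discretize} moves the discs onto the grid.
Section~\ref{section:routing} routes them there and ends with the main result,
Theorem~\ref{t:main}. Section~\ref{section:conclusion} discusses the scope of
the argument.

\section{Preliminaries}\label{section:problem}
\subsection{The Routing Problem}
We use the model of \cite{ChiHanYu18}, including its standing assumption on the
dimensions. Let $\ell = \frac{4}{\sqrt{3}}$. The workspace $\W$ is a closed
$w \times h$ rectangle with
\begin{equation}\label{eq:dimensions}
w = 4n_1 + 2, \qquad h = \ell n_2 + 2, \qquad
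n_1 \ge 2,\ n_2 \ge 3 \text{ integers}.
\end{equation}
It contains $n$ open unit discs, each moving at speed at most $1$. We choose
coordinates so that the centers range over
$\Cf = [0, 4n_1] \times [0, \ell n_2]$. Two discs collide if their centers are
less than $2$ apart. Disc $i$ must travel from $s_i \in \Cf$ to $g_i \in \Cf$,
where
\begin{equation}\label{eq:separation}
\|s_i - s_j\| > \tfrac{8}{3} \quad\text{and}\quad
\|g_i - g_j\| > \tfrac{8}{3} \qquad \text{for all } i \ne j.
\end{equation}
The {\em makespan} of a solution is its duration. By the speed limit, every
solution has makespan at least
\[
d = \max_i \|s_i - g_i\|.
\]
It therefore suffices to achieve makespan $O(d)$. All implied constants are
absolute, and running times count real arithmetic and rounding at unit cost.

\subsection{A Discretization with Spare Vertices}
Consider the triangular lattice
\[
\Lambda = \bigl\{ (2\alpha, \tfrac{\ell}{2}\beta) :
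\alpha, \beta \in \mathbb Z,\ \alpha + \beta \text{ odd} \bigr\}.
\]
Its triangles are equilateral, with side $\ell$ and circumradius $\frac{4}{3}$.
Its points lie on the vertical lines $x = 2\alpha$, with spacing $\ell$ along
each line.

Routing takes place on a different graph, the square grid $G$ with vertex set
$V = (2\mathbb Z)^2 \cap \Cf$ and edges of length $2$. It has $2n_1 + 1 \ge 5$
columns and $\lfloor \ell n_2 / 2 \rfloor + 1 \ge n_2 + 1 \ge 4$ rows. Define
\[
\varphi(x, y) = \bigl(x,\ 2\lfloor y/2 \rfloor\bigr).
\]
The vertices in $\varphi(\Lambda \cap \Cf)$ are {\em parking} vertices, and the
other vertices of $G$ are {\em spare}.

Divide the columns of $G$ into consecutive groups of between $24$ and $47$
columns, using a single group if there are fewer than $24$ columns. Divide the
rows in the same way. A {\em cell} is the intersection of a column group and a
row group. The cells are the nodes of a coarser rectangular grid $H$, in which
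cells that lie side by side are adjacent. Let $m_C$ be the number of parking
vertices in cell $C$.

\begin{lemma}\label{l:spare}
Every cell has at least $3$ spare vertices. If there is more than one cell,
every cell has at least $12$.
\end{lemma}
\begin{proof}
The points that $\varphi$ maps to eight consecutive vertices of a column lie on
a vertical segment of length $16 < 7\ell$. At most seven of them belong to
$\Lambda$, so one of the eight vertices is spare. Hence a cell with at least
$24$ rows has at least $5 \cdot 3 = 15$ spare vertices.

A cell with fewer rows consists of entire columns of $G$. For even $\alpha$,
the line $x = 2\alpha$ contains only $n_2$ points of $\Lambda \cap \Cf$, so
that column has a spare vertex. This gives at least $12$ spare vertices if the
cell has at least $24$ columns. Otherwise the cell is all of $G$, and it has at
least $n_1 + 1 \ge 3$.
\end{proof}

\section{Moving the Discs to the Grid in Constant Makespan}
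\label{section:discretize}
In a {\em linear motion}, all discs start together, move at constant
velocities, and finish together. Such a motion stays in the convex set $\Cf$.
It obeys the speed limit if its duration is at least the largest displacement.

\begin{lemma}\label{l:linear}
Suppose $\|a_i - b_i\| \le \frac{4}{3}$ for all $i$, and
$\|a_i - a_j\| \ge \frac{8}{3}$ and $\|b_i - b_j\| \ge \ell$ for all $i \ne j$.
Then the linear motion taking each $a_i$ to $b_i$ is collision-free.
\end{lemma}
\begin{proof}
Let $a = a_i - a_j$ and $b = b_i - b_j$, so that $\|a - b\| \le \frac{8}{3}$.
After a fraction $t \in [0,1]$ of the motion, the squared distance between the
two centers is
\begin{align*}
\|(1-t)a + tb\|^2
&= (1-t)\|a\|^2 + t\|b\|^2 - t(1-t)\|a - b\|^2 \\
&\ge \tfrac{64}{9}(1-t)^2 + \tfrac{16}{3}t
= \tfrac{64}{9}\bigl(t - \tfrac{5}{8}\bigr)^2 + \tfrac{13}{3} > 4. \qedhere
\end{align*}
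\end{proof}

The procedure \park consists of two linear motions. The first takes each $s_i$
to a point $b_i \in \Lambda \cap \Cf$ with $\|s_i - b_i\| \le \frac{4}{3}$. The
second takes $b_i$ to the parking vertex $v_i^s = \varphi(b_i)$.

\begin{proposition}\label{p:park}
Under \eqref{eq:dimensions} and \eqref{eq:separation}, \park moves the discs to
distinct parking vertices without collision. It has makespan at most
$\frac{10}{3}$ and is computed in $O(n)$ time.
\end{proposition}
\begin{proof}
We first check that $b_i$ exists. Every point of the plane is within
$\frac{4}{3}$ of $\Lambda$, and by \eqref{eq:dimensions}, $\Lambda$ is
symmetric about each of the four lines bounding $\Cf$. Let $s$ be interior to
$\Cf$. A lattice point strictly beyond one of these lines is farther from $s$
than its mirror image, so a lattice point nearest to $s$ lies in $\Cf$. Thus
$s$ is within $\frac{4}{3}$ of $\Lambda \cap \Cf$, and by continuity so is
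every boundary point of $\Cf$. To find $b_i$, inspect the $O(1)$ lattice points
around $s_i$.

If $b_i = b_j$ with $i \ne j$, then $\|s_i - s_j\| \le \frac{8}{3}$, contrary
to \eqref{eq:separation}. Hence $\|b_i - b_j\| \ge \ell$, and
Lemma~\ref{l:linear} applies to the first motion.

The second motion is vertical, so discs in different columns stay at least $2$
apart. Within a column, a difference in height of at least $\ell > 2$ is still
at least $2$ after rounding, with the same sign, and it varies linearly in
between. The two motions take time at most $\frac{4}{3}$ and $2$, respectively.
\end{proof}

Applied to the goals, \park gives distinct parking vertices $v_i^g$, and its
reversal takes each $v_i^g$ to $g_i$. It remains to move each disc from $v_i^s$
to $v_i^g$. We call the cells containing these two vertices the {\em start
cell} and the {\em goal cell} of disc $i$.

\section{Constant-Factor Time-Optimal Routing Using Spare Vertices}
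\label{section:routing}
We use one kind of move on $G$. In a {\em slide}, a disc follows an edge to an
empty vertex, which takes time $2$. It cannot hit a disc resting on a vertex,
because an edge is at distance at least $2$ from all vertices other than its
ends. Slides in disjoint rectangular subgrids may also run concurrently. Such
subgrids have disjoint sets of rows or disjoint sets of columns, so their convex
hulls are at least $2$ apart.

\subsection{Local Rearrangement}
\begin{lemma}\label{l:local}
Let $B$ be a cell or a union of two adjacent cells, with at least two empty
vertices. Its discs can be brought to any prescribed distinct vertices of $B$
by $O(1)$ slides inside $B$, computed in $O(1)$ time.
\end{lemma}
\begin{proof}
Transpositions along the edges of a connected graph generate all permutations
of its vertices. As $B$ has bounded size, it suffices to exchange the contents
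of two adjacent vertices $u, v$ with no other net effect. Unless both are
occupied, this takes at most one slide. In particular, if labels are ignored,
slides within a connected graph can turn its set of empty vertices into any
other set of the same size.

Suppose both are occupied, and let $u, v, v', u'$ be a $4$-cycle in $B$. The
graph $B - \{u, v\}$ is connected. Indeed, $B$ has at least three rows and
three columns, so by symmetry let $uv$ be horizontal. A column avoiding $u$ and
$v$ joins all the other rows, and each remaining vertex has a neighbor in one
of those rows.

We can therefore empty $u'$ and $v'$ by slides within $B - \{u, v\}$. The
slides
\[
u \to u', \qquad v \to u, \qquad u' \to v', \qquad v' \to v
\]
then exchange the two discs and leave $u', v'$ empty. Undoing the preparatory
slides in reverse order restores all other discs.
\end{proof}

\subsection{Batches and Delays}
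Lemma~\ref{l:local} lets us pass discs between adjacent cells, provided that
cells do not fill up. The next two lemmas control the number of discs resting
in a cell and the number passing through it. Let $K = 2^{12}$, so that
$m_C \le 47^2 < K$ for every cell $C$.

\begin{lemma}\label{l:batches}
In $O(|V|)$ time, the discs can be partitioned into $K$ batches such that:
\begin{enumerate}
\item[(a)] the discs of a batch have distinct start cells and distinct goal
cells;
\item[(b)] for $0 \le k \le K$, if the first $k$ batches are in their goal
cells and the others are in their start cells, then each cell $C$ holds at most
$m_C$ discs.
\end{enumerate}
\end{lemma}
\begin{proof}
Each cell $C$ is the start cell of at most $m_C$ discs and the goal cell of at
most $m_C$ discs. Add $\sum_C m_C - n$ dummy discs, with start and goal cells
chosen in any way that makes both counts equal to $m_C$ for every $C$. Then,
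for each $C$, add $K - m_C$ dummies whose start and goal cells are both $C$.
Dummies serve only for counting and are never routed, so their start and goal
cells may be far apart.

Form a bipartite multigraph on two copies of the set of cells, in which each
real or dummy disc joins its start cell on the left to its goal cell on the
right. This graph is $K$-regular and has $O(|V|)$ edges. Follow an Euler tour
of each component. The edges traversed from left to right and those traversed
from right to left form two $\frac{K}{2}$-regular graphs. Twelve levels of such
splitting produce $K$ perfect matchings in $O(|V|)$ time. Let the real discs of
each matching form a batch. This gives (a).

Relocating all discs of a perfect matching removes one disc from every cell and
adds one. So after any number of these relocations, $C$ holds exactly $K$
discs, of which at least $K - m_C$ are dummies. This gives (b).
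\end{proof}

The {\em route} of a disc is the shortest path in $H$ from its start cell to its
goal cell that runs first horizontally and then vertically. Let $D \ge 1$ be an
integer such that every route has at most $D$ edges. We schedule each batch in
discrete {\em steps}. A disc with {\em delay} $\delta$ crosses the $k$-th edge
of its route in step $\delta + k$.

\begin{lemma}\label{l:delays}
The discs of a batch can be given delays in $\{0, \ldots, 4D\}$ so that no two
cross the same edge of $H$ in the same direction in the same step. The delays
are computed in $O(|V|D)$ time.
\end{lemma}
\begin{proof}
Choose the delays one disc at a time, and let $i$ be the current disc. Suppose
an earlier disc $j$ uses a horizontal edge of the route of $i$ in the same
direction. Then their start cells lie in the same row of $H$, at distance at
most $D$. By Lemma~\ref{l:batches}(a), there are at most $2D$ such discs $j$.
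Both discs advance one edge per step, so the difference between their crossing
times is the same on all their common horizontal edges. Hence each such $j$
excludes at most one delay for $i$ on account of these edges.

If the two discs use a vertical edge in the same direction, then their goal
cells lie in the same column of $H$, at distance at most $D$. By the same
argument, vertical edges exclude at most $2D$ further delays. One of the
$4D + 1$ values remains. With the discs indexed by start cell and by goal cell,
it is found in $O(D)$ time.
\end{proof}

\subsection{The Complete Algorithm}
The algorithm \route runs the batches one after another, each for $5D$ steps,
with the delays of Lemma~\ref{l:delays}. It then rearranges the discs within
each cell.

\begin{lemma}\label{l:route}
\route can be carried out by slides, and takes every disc $i$ from $v_i^s$ to
$v_i^g$ without collision. It has makespan $O(D)$ and is computed in $O(|V|D)$
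time.
\end{lemma}
\begin{proof}
If there is only one cell, Lemmas~\ref{l:spare} and~\ref{l:local} give the
claim. Otherwise each cell $C$ has at least $m_C + 12$ vertices. Partition the
edges of $H$ into four matchings: the horizontal edges by the parity of the
column of their left end, and the vertical edges by the parity of the row of
their lower end. Divide each step into four {\em phases}, each of which makes
the crossings of that step on one matching.

We count the discs that this schedule places in a cell $C$ before or after any
phase of step $t$ of a batch. Each is of one of three kinds.
\begin{itemize}
\item It was in $C$ when the batch began. There are at most $m_C$ of these, by
Lemma~\ref{l:batches}(b).
\item It belongs to the batch and has goal cell $C$. There is at most one of
these, by Lemma~\ref{l:batches}(a).
\item It is passing through $C$, and so entered $C$ in step $t - 1$ or step
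$t$. As $C$ has at most four neighbors, there are at most $8$ of these, by
Lemma~\ref{l:delays}.
\end{itemize}
The total is at most $m_C + 9$, so the discs fit in $C$ with at least three
vertices left empty.

To execute a phase, apply Lemma~\ref{l:local} to $C \cup C'$ for every edge
$CC'$ of its matching, choosing any target vertices that put each disc in its
scheduled cell. These rectangles are disjoint, so they are rearranged
concurrently, with makespan $O(1)$ and $O(|V|)$ computation. After
$20KD = O(D)$ phases, every disc is in its goal cell. A last concurrent
application of Lemma~\ref{l:local}, to the individual cells, puts each disc $i$
on $v_i^g$.
\end{proof}

We can now prove the main theorem of \cite{ChiHanYu18}.

\begin{theorem}\label{t:main}
Let $\W$ be a $w \times h$ rectangle satisfying \eqref{eq:dimensions}, and let
the starts and goals of $n$ labeled unit discs satisfy \eqref{eq:separation}.
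Then collision-free paths of makespan $O(d)$, and hence within a constant factor
of the optimum, can be computed deterministically in time $O(wh(1 + d))$. In
particular, the running time is $O(w^2h^2)$.
\end{theorem}
\begin{proof}
If $d \le \frac{4}{3}$, use the linear motion of duration $d$ from the starts
to the goals. Since $\frac{8}{3} > \ell$, it is collision-free by
Lemma~\ref{l:linear}, and it is computed in $O(n)$ time.

If $d > \frac{4}{3}$, run \park on the starts, then \route, and then the
reversal of \park on the goals. By Proposition~\ref{p:park},
$\|v_i^s - v_i^g\| \le d + \frac{20}{3}$. The number of edges in the route of
disc $i$ is at most the number in a shortest path from $v_i^s$ to $v_i^g$ in
$G$, which is $\frac{1}{2}\|v_i^s - v_i^g\|_1 \le \|v_i^s - v_i^g\|$. We may
thus take $D = \lceil d \rceil + 7$. By Proposition~\ref{p:park} and
Lemma~\ref{l:route}, the motion is collision-free, its makespan is
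$\frac{20}{3} + O(D) = O(d)$, and it is computed in $O(n + |V|D)$ time.

The stated running times follow from $n \le |V| = O(wh)$ and
$d \le w + h = O(wh)$.
\end{proof}

\section{Conclusion and Future Work}\label{section:conclusion}
We have given an elementary proof of the constant-factor guarantee of
\cite{ChiHanYu18}, with the same separation and the same workspaces. The proof
is short because the discs leave room for vacancies throughout the grid. For
that reason it does not reprove the results on fully occupied grids in
\cite{ChiHanYu18,Yu18,DemFekKelMeiSch18}. It shows that the theorem on discs
does not need them.

As in \cite{ChiHanYu18}, the approximation constant is too large for practical
use, and we have not tried to reduce it. The threshold $\frac{8}{3}$ is used
only in parking the discs and in the case of small $d$, since \route depends on
the geometry only through the supply of spare vertices in Lemma~\ref{l:spare}.
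A parking procedure that works at smaller separations would therefore be a
natural next step toward higher densities.

\end{document}
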